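# Convergence Rates of False Selection in Stochastic Kriging with Random Covariates and Estimated Kernel Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulation with covariates, each system design is simulated offline at $m$ random covariate points with $n$ replications per point, and stochastic kriging (SK) selects a design once the covariate is revealed. Li, Gao and Du showed that, for a known kernel, the integrated probability of false selection (IPFS) can decay exponentially in a power of $T=mn$ that is close to one for smooth kernels. We determine how much of this rate survives when the kernel is fitted by maximum likelihood, with the process variance unrestricted and the correlation parameter in a compact interval. We assume a correctly specified kernel family, normal noise with known continuous variance, a continuous positive covariate density on $[0,1]^d$, and $n\le\sqrt m$. For the squared exponential kernel, $-\log\mathrm{IPFS}$ is asymptotic to an explicit constant times $T^{\frac{d+1}{3d+1}}(\log T)^{\frac{2d}{3d+1}}$. For Matérn kernels with smoothness $\nu>d/2$, it has order $\sqrt T$, whatever $\nu$ and $d$ are. In the Matérn case with non-sequential sampling, no predictor whose squared error adapts to the radius of a Sobolev ball has a better order. We find the trade-off between these two goals and attain it with a weighted likelihood.

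**Keywords:** simulation with covariates, stochastic kriging, maximum likelihood, large deviations, lower bound

## 1 Introduction

Simulation is often the only practical way to compare the designs of a complex system, but it is slow. If the best design depends on covariates that are revealed just before the decision, there may be no time to simulate. Hong and Jiang (2019) and Shen et al. (2021) therefore proposed to simulate in advance at many covariate values and to base the online decision on a predictive model.

Li, Gao and Du (2022), hereafter LGD, analyzed this framework with stochastic kriging (SK) as the predictive model. They measured the quality of the decision by the integrated probability of false selection (IPFS). Their strongest result, Theorem 5(iii), requires normal noise and a uniform bound on the kriging variance. With $m$ covariate points in dimension $d$ and a fixed number of replications, it bounds IPFS by $\exp\{-cm^{2\nu/(2\nu+d)}\}$ for a Matérn kernel of smoothness $\nu$, and by $\exp\{-cm/(\log m)^d\}$ for the squared exponential kernel.

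That theory treats the kernel as known. In applications, and in the experiments of LGD, the process variance $\tau^2$ and the correlation parameter $\varphi$ are fitted by maximum likelihood. The natural improvement would be to prove the same rates for the fitted kernel. We show that this is impossible when $\tau^2$ is fitted without an upper limit, and we find the rates that hold instead.

The reason is that IPFS is governed by rare events. The noise occasionally forms a narrow spike. A predictor with a fixed kernel smooths the spike away. The likelihood prefers to explain it by inflating $\tau^2$, and the fitted predictor then reproduces it.

### 1.1 Contributions

Let $T=mn$ be the budget per design. The results below hold under Assumptions A.1–A.3, which specify a cubic covariate space, $n\le\sqrt m$ replications, a correct kernel family and normal noise with known variance.

First, for the squared exponential kernel we obtain the exact asymptotics of $\log\mathrm{IPFS}$, including the constant (Theorem 1). The power of $T$ in the exponent falls from $1$ to $(d+1)/(3d+1)$. The constant depends on the covariate density and the noise variances only through their values at the vertices of the cube.

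Second, for every Matérn kernel with $\nu>d/2$, which is the range studied by LGD, we prove that $-\log\mathrm{IPFS}$ has order $\sqrt T$ (Theorem 2). Smoothness thus no longer improves the order. For $d\ge2$, the squared exponential kernel has a slower rate than all these Matérn kernels.

Third, in the Matérn case we show that the loss is not particular to the likelihood. Suppose a predictor is, over a range of Sobolev balls simultaneously, as accurate as the minimax predictor with budget $T/\lambda$. Then $-\log\mathrm{IPFS}=O(\sqrt{\lambda T})$ (Theorem 3). A weighted likelihood attains this bound for $\lambda\le T^\gamma$ with $\gamma<(2\nu-d)/(2\nu+d)$ (Theorem 4).

### 1.2 Literature Review

Three lines of work are close to ours.

The first concerns false selection rates. Glynn and Juneja (2004) derived large deviations rates for ranking and selection. Cakmak et al. (2022) and Du et al. (2022) treated finitely many contexts or linear models. LGD is the closest work, and it gives upper bounds for a known kernel. We know of no earlier matching bounds for IPFS with a fitted kernel.

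The second concerns kernel estimation. Ankenman et al. (2010) fit SK by maximum likelihood, and Wang and Haaland (2017) bound the resulting prediction error. Qaqish et al. (2026) give a sharp asymptotic theory of the estimates for the squared exponential kernel, and Wang (2026) studies Bayesian optimization with estimated Matérn parameters. These last two papers use compact parameter sets. For deterministic functions observed without noise, the fitted variance can diverge (Xu and Stein 2017, Karvonen et al. 2020). Szabó et al. (2013) and Sniekers and van der Vaart (2015) showed that choosing the scale of a Gaussian prior by likelihood is adaptive in mean square. Theorem 4(i) is a result of their type, which we use as a tool.

The third concerns the price of adaptation. Cai et al. (2007) found a conflict between global and pointwise risks in function estimation. Theorem 3 is in this spirit, and its change of measure is of the kind used by Brown and Low (1996).

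Our proofs also borrow three known ideas. These are the weighted union bound of Gaussian model selection (Birgé and Massart 2001), the grading of smooth kernel matrices by polynomial degree (Barthelmé and Usevich 2021), and the localization of Christoffel functions (see Kroó and Lubinsky 2013).

Section 2 formulates the problem. Sections 3 and 4 state the results, and Section 5 concludes. All proofs are in Appendix B.

## 2 Problem Formulation

### 2.1 Stochastic Kriging with Estimated Parameters

There are $k\ge2$ designs, with mean performances
$$y_i(x)=p_i(x)+M_i(x),\qquad x\in\mathcal X=[0,1]^d .$$
The unknown trend $p_i$ lies in a fixed space $\mathcal F$ of polynomials, of dimension $q\ge0$. The term $M_i$ is a centered Gaussian process with a covariance of the form $\tau^2\Psi_\varphi$. Writing $h=\|x-x'\|$, the correlation function $\Psi_\varphi(x,x')$ is one of
$$e^{-\varphi h^2}\quad\text{(squared exponential)},\qquad \frac{2^{1-\nu}}{\Gamma(\nu)}(\sqrt{2\nu}\varphi h)^\nu \mathsf K_\nu(\sqrt{2\nu}\varphi h)\quad\text{(Matérn)},$$
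where $\mathsf K_\nu$ is the modified Bessel function. Throughout, $\nu>d/2$ is known.

Each design receives $n$ replications at each of the points $X_1,\dots,X_m$, with noise variance $\sigma_i^2(x)$. Each is fitted separately, so we often drop the index $i$. For a function $g$, define the vector
$$\tilde g=\big(\sqrt n\,g(X_j)/\sigma(X_j)\big)_{j\le m}.$$
The sample means, scaled in the same way, form the vector $Z=\tilde y+\xi$. Under normal noise, $\xi\sim N(0,I)$.

For $\theta=(\tau^2,\varphi)$, let $A_\theta$ be the covariance matrix of $\tilde M$ under the kernel $\tau^2\Psi_\varphi$, and put
$$D_\theta=\log\det(I+A_\theta),\qquad Q_\theta(w)=\min_{p\in\mathcal F}\,(w-\tilde p)^\top(I+A_\theta)^{-1}(w-\tilde p).$$
Given $0<\varphi_-\le\varphi_+<\infty$ and a weight $\lambda\ge1$, let $\hat\theta$ be any measurable choice of
$$\hat\theta\in\arg\min\big\{\lambda D_\theta+Q_\theta(Z):\ \theta\in[0,\infty)\times[\varphi_-,\varphi_+]\big\}.\tag{1}$$
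A minimizer exists because $D_\theta\to\infty$ as $\tau^2\to\infty$, uniformly in $\varphi$. The case $\lambda=1$ is maximum likelihood. We write $\hat y_\theta$ for the usual SK predictor with kernel $\tau^2\Psi_\varphi$ (Equation (2) of LGD), and $\hat y=\hat y_{\hat\theta}$.

### 2.2 Target Measure

At covariate $x$ we select a design $\hat\imath(x)\in\arg\min_i\hat y_i(x)$. Fix an indifference-zone parameter $\delta\in(0,1]$, and let $X_0\sim\mathbb P_X$ be an independent test point. As in LGD,
$$\mathrm{IPFS}=\mathbb P\Big\{y_{\hat\imath(X_0)}(X_0)-\min_i y_i(X_0)\ge\delta\ \Big|\ X_1,\dots,X_m\Big\}.$$
The probability is over $X_0$, the processes $M_i$ and the noise. "Almost surely" refers to the sequence $X_1,X_2,\dots$. We write $\|\cdot\|_2$ for the norm of $L_2(\mathbb P_X)$ and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$.

## 3 Convergence Rates of IPFS under Maximum Likelihood

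We work under three assumptions.

- **A.1** The points $X_j$ are i.i.d. from $\mathbb P_X$, which has a continuous positive density $f$ on $\mathcal X$. The number of replications $n=n(m)$ satisfies $1\le n\le\sqrt m$.
- **A.2** The $M_i$ are independent and have continuous paths. Their covariances are $\tau_i^2\Psi_{\varphi_i}$, with fixed $\tau_i>0$ and $\varphi_i\in[\varphi_-,\varphi_+]$.
- **A.3** The simulation errors are normal, independent of each other and of the $M_i$. Their variance functions $\sigma_i^2$ are known, continuous and positive.

A.1 includes the case of fixed $n$, and it covers the uniform and truncated normal distributions used by LGD. A.2 and A.3 exclude misspecification and heavy tails, so any loss in rate comes from fitting the kernel.

We first record the benchmark. For the known kernel it is essentially Theorem 5(iii) of LGD, with the required bound on the kriging variance verified.

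**Proposition 1.** *Assume A.1–A.3. Suppose the predictors use either the true parameters, or maximum likelihood over $[0,\tau_+^2]\times[\varphi_-,\varphi_+]$ for a fixed $\tau_+\ge\max_i\tau_i$. Then there is $c>0$ such that, almost surely for all large $m$,*
$$-\log\mathrm{IPFS}\ge c\,\delta^2/R_T,$$
*where $R_T=(\log T)^{2d}/T$ for the squared exponential kernel and $R_T=T^{-2\nu/(2\nu+d)}$ for the Matérn kernel.*

The next two theorems remove the upper limit on $\tau^2$.

**Theorem 1** (Squared exponential kernel). *Assume A.1–A.3, and let the predictors use (1) with $\lambda=1$. Put*
$$\alpha=\frac1{(3d+1)\,(d+1)!},\qquad b=\frac{2^d}{(2d)!}\ \max_{i\le k}\ \max_{v\in\{0,1\}^d}\frac{\sigma_i^2(v)}{f(v)} .$$
*Then, almost surely as $m\to\infty$,*
$$-\log\mathrm{IPFS}=\Big(\frac12+o(1)\Big)\Big(\frac{\delta^2T}{b}\Big)^{\frac{d+1}{3d+1}}(\alpha\log T)^{\frac{2d}{3d+1}} .$$

For example, with $d=1$, uniform covariates and a common constant variance $\sigma^2$, we get $-\log\mathrm{IPFS}\sim(\delta/\sigma)\sqrt{T\log T/32}$. The formula involves neither the true kernel parameters nor $\varphi_\pm$.

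**Theorem 2** (Matérn kernel). *Assume A.1–A.3 and $\nu>d/2$, and let the predictors use (1) with $\lambda=1$. There are $c,C>0$, not depending on $\delta$, such that almost surely for all large $m$,*
$$c\,\delta\sqrt T\le-\log\mathrm{IPFS}\le C\,\delta\sqrt T .$$

**Remark 1** (Comparison with LGD). Theorems 1 and 2 show that the rates of Theorem 5(iii) of LGD do not extend to (1) with $\lambda=1$. For the squared exponential kernel and $d\ge2$, even the weaker rate $\exp\{-c\sqrt m(\log m)^{-d/2}\}$ of their Theorem 5(ii) does not extend. Their theorems concern a known kernel and are not contradicted.

**Remark 2** (Heuristic for the exponents). A noise spike of height $\delta$ on a set of volume $1/\Omega$ has squared norm about $E=\delta^2T/\Omega$, and so has probability about $e^{-E/2}$. Fitting it lowers $Q_\theta$ by $E$. It is therefore fitted once $E$ exceeds the value of $D_\theta$ needed to resolve it.

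A Matérn kernel needs $D_\theta\approx\Omega$, which gives $E\approx\delta\sqrt T$. The squared exponential kernel with $\tau^2T=N^N$ acts like polynomial regression of degree $N$ and has $D_\theta\approx N^{d+1}\log N$. At a vertex, polynomials of this degree resolve a volume $N^{-2d}$. Solving $N^{d+1}\log N=\delta^2T/N^{2d}$ gives the order in Theorem 1.

## 4 Convergence Rates of IPFS for General Adaptive Predictors

In this section the kernel is Matérn, and $\mathbb H$ is the reproducing kernel Hilbert space (RKHS) of $\Psi_{\varphi_+}$. It is the Sobolev space of order $\nu+d/2$ on $\mathcal X$.

The reason to leave $\tau^2$ unrestricted is that the size of the response surface is unknown. On the ball $\|y\|_{\mathbb H}^2\le B$, the classical minimax rate for the squared $L_2$ error is $B^{d/(2\nu+2d)}T^{-(2\nu+d)/(2\nu+2d)}$.

Let $\lambda=\lambda(m)\ge1$. A predictor, meaning any function of the outputs of one design, is called *$\lambda$-adaptive* if there is a constant $\Lambda$ with the following property. For all large $m$, all $1\le B\le T^{\nu/d}$ and every fixed surface $y$ with $\|y\|_{\mathbb H}^2\le B$,
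$$\mathbb P\Big\{\|\hat y-y\|_2^2\le\Lambda\,B^{\frac d{2\nu+2d}}\,(\lambda/T)^{\frac{2\nu+d}{2\nu+2d}}\Big\}\ge\frac12,\tag{2}$$
where the probability is over the noise. Such a predictor matches the minimax predictor that knows $B$ and has budget $T/\lambda$.

**Theorem 3.** *Assume A.2, A.3 and $\nu>d/2$, and let $\mathbb P_X$ be as in A.1. The covariate points and $n$ may be arbitrary, provided they are fixed before any output is seen. Let $1\le\lambda\le T^\gamma$ for some $\gamma<1$. If every design uses a $\lambda$-adaptive predictor, then for all large $m$,*
$$\mathrm{IPFS}\ge\exp\big\{-C\delta\sqrt{\lambda T}\big\},$$
*where $C$ depends on $\Lambda$ and the model but not on $\delta$ or $\lambda$.*

**Theorem 4.** *Assume A.1–A.3 and $\nu>d/2$. Let the predictors use (1) with $1\le\lambda\le T^\gamma$, where $\gamma<(2\nu-d)/(2\nu+d)$. Then, almost surely:*

*(i) the predictors are $\lambda$-adaptive, with a nonrandom $\Lambda$;*

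*(ii) $c\,\delta\sqrt{\lambda T}\le-\log\mathrm{IPFS}\le C\,\delta\sqrt{\lambda T}$ for all large $m$, where $c,C>0$ do not depend on $\delta$ or $\lambda$.*

Theorem 2 is the case $\lambda=1$. Maximum likelihood therefore has the best order of $-\log\mathrm{IPFS}$ among all $1$-adaptive predictors.

**Remark 3** (Recovering the faster rate). Multiplying the exponent by $\sqrt\lambda$ costs a factor $\lambda$ of the budget in (2). With $\lambda=T^\gamma$ the exponent has order $T^{(1+\gamma)/2}$, and this power approaches the power $2\nu/(2\nu+d)$ of LGD as $\gamma$ approaches its limit. Alternatively, Proposition 1 allows one to cap $\tau^2$ for selection and keep the unrestricted fit for estimation. Theorem 3 says that a single predictor cannot have both advantages.

## 5 Conclusions and Discussion

Under A.1–A.3, fitting the process variance without an upper limit lowers the power of $T$ in the false selection exponent. The power becomes $1/2$ for Matérn kernels with $\nu>d/2$, and $(d+1)/(3d+1)$ for the squared exponential kernel. In the Matérn case this loss is the price of adaptivity in mean square.

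The results are asymptotic, and we make no claim about the budget at which the loss becomes visible. We have not found the constant in Theorem 2. Unbounded ranges for $\varphi$ and other covariate spaces also remain open. Since the vertices drive Theorem 1, we expect its exponent to change on domains with a smooth boundary when $d\ge2$.

## Appendix A Notation

| Symbol | Meaning |
|---|---|
| $\mathbb H_\varphi$ | RKHS of $\Psi_\varphi$ on $\mathcal X$ |
| $\lvert g\rvert_\varphi$ | $\inf_{p\in\mathcal F}\lVert g-p\rVert_{\mathbb H_\varphi}$, for $g\in\mathcal F+\mathbb H_\varphi$ |
| $\lVert g\rVert_\theta^2$ | $\lVert\tilde g\rVert^2+\lvert g\rvert_\varphi^2/\tau^2$ |
| $V_\theta$ | $\sup\{\lVert g\rVert_\infty^2:\lVert g\rVert_\theta\le1\}$ |
| $a_1(\theta)\ge a_2(\theta)\ge\cdots$ | eigenvalues of $A_\theta$ |
| $W_\theta$ | $\sum_{j>q}\psi(a_j(\theta))$, where $\psi(a)=\log(1+a)-a/(1+a)$ |
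| $L_\theta$ | $\lambda D_\theta+Q_\theta(Z)-\lVert\xi\rVert^2$, which $\hat\theta$ minimizes |
| $\theta_0$ | true parameter of the design under consideration |
| $\theta'\preceq\theta$ | $\tau^2\Psi_\varphi-\tau'^2\Psi_{\varphi'}$ is positive semidefinite |

The constants $c,C$ may change from line to line. They depend on the model, but not on $m$, $\lambda$, the candidate $\theta$ or the realized surface. In Section B.2 they may also depend on $\delta$. All statements are for sufficiently large $m$.

## Appendix B Technical Proofs

### B.1 Preliminary Results

We use four standard facts.

**(F1)** If $0\preceq S\preceq I$ and $\xi\sim N(0,I)$, then with probability at least $1-e^{-t}$,
$$\xi^\top S\xi\le\operatorname{tr}S+2\sqrt{t\operatorname{tr}S^2}+2t\le2\operatorname{tr}S+3t$$
(Laurent and Massart 2000, Lemma 1).

**(F2)** Let $M$ be a centered Gaussian vector or continuous process. Its support is the closure of its RKHS. If $h$ lies in that RKHS and $\Phi\ge0$ is even, the Cameron–Martin formula and symmetry give $\mathbb E\Phi(M-h)\ge e^{-\|h\|^2/2}\,\mathbb E\Phi(M)$ (see van der Vaart and van Zanten 2008). Decreasing the covariance does not decrease $\mathbb P(\|M\|_\infty\le\varepsilon)$ (Anderson 1955).

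**(F3)** The two kernels have spectral densities proportional to $\varphi^{-d/2}e^{-\|\omega\|^2/(4\varphi)}$ and $\varphi^{2\nu}(2\nu\varphi^2+\|\omega\|^2)^{-\nu-d/2}$. Hence $\mathbb H_\varphi$ is dense in $C(\mathcal X)$, and $(\tau^2,\varphi)\preceq(C_*\tau^2,\varphi_+)$ with $C_*=(\varphi_+/\varphi_-)^d$. In the Matérn case the norms of $\mathbb H_\varphi$ are equivalent to the Sobolev norm of order $\nu+d/2$, uniformly in $\varphi$.

**(F4)** We have (Wahba 1990, Chapter 1)
$$Q_\theta(w)=\min_{g\in\mathcal F+\mathbb H_\varphi}\big\{\|w-\tilde g\|^2+|g|_\varphi^2/\tau^2\big\},\tag{3}$$
and for $w=Z$ the minimizer is $\hat y_\theta$. For $\tau=0$ the minimum is over $\mathcal F$, with no penalty.

Let the columns of $U$ be an orthonormal basis of the orthogonal complement of $\{\tilde p:p\in\mathcal F\}$. The minimizer in (3) satisfies $\tilde g=S_\theta w$, where
$$I-S_\theta=U(I+U^\top A_\theta U)^{-1}U^\top,\qquad Q_\theta(w)=w^\top(I-S_\theta)w .$$
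In particular, $Q_\theta^{1/2}$ is a seminorm and $\|(I-S_\theta)w\|^2\le Q_\theta(w)\le\|w\|^2$.

Part (c) of the first lemma needs the bound
$$W_\theta\ge100\log\tau^2-C\quad\text{for all }\theta,\tag{4}$$
which Lemmas 5 and 8 verify for the two kernels.

**Lemma 1.** *Fix a surface $y$, a parameter $\theta$, $t\ge1$ and $1\le\lambda\le T$.*

*(a) With probability at least $1-e^{-t}$, $L_\theta\le\lambda D_\theta+2Q_\theta(\tilde y)+2t$.*

*(b) With probability at least $1-2e^{-t}$, $L_\theta\ge(\lambda-\frac12)W_\theta-8t-2q$.*

*(c) If (4) holds, then with probability at least $1-CT^6e^{-t}$, $\lambda W_{\hat\theta}\le C\{\lambda D_\theta+Q_\theta(\tilde y)+t\}$.*

*(d) If $y$ is instead random as in A.2, then $Q_{\theta_0}(\tilde y)\le2D_{\theta_0}+3t$ with probability at least $1-e^{-t}$.*

*Proof.* Write $S=S_\theta$ and $Q=Q_\theta(\tilde y)$. Then
$$L_\theta=\lambda D_\theta+Q+2\tilde y^\top(I-S)\xi-\xi^\top S\xi .$$
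The variable $\tilde y^\top(I-S)\xi$ is centered normal with variance at most $Q$, and $2\sqrt{2tQ}\le Q+2t$. This proves (a). It also shows that $Q+2\tilde y^\top(I-S)\xi\ge-2t$ with probability at least $1-e^{-t}$.

Let $a_j'$ be the eigenvalues of $U^\top A_\theta U$, and put $W'=\sum_j\psi(a_j')$. By interlacing, $a_{j+q}\le a_j'\le a_j$. Hence $W'\ge W_\theta$ and $\operatorname{tr}S\le q+D_\theta-W'$. Since $\psi(a)\ge\frac12(a/(1+a))^2$, we also have $\operatorname{tr}S^2\le q+2W'$. By (F1), with probability at least $1-e^{-t}$,
$$\xi^\top S\xi\le\operatorname{tr}S+\tfrac14\operatorname{tr}S^2+6t\le D_\theta-\tfrac12W_\theta+2q+6t .$$
Together with $D_\theta\ge W_\theta$, this gives (b).

For (c), say that a parameter has level $0$ if $\tau^2\le1$, and level $j\ge1$ if $e^{j-1}<\tau^2\le e^j$. Both kernels are Lipschitz in $\varphi$, so on level $j$,
$$\|A_{\theta'}-A_{\theta''}\|\le CT\big(|\tau'^2-\tau''^2|+e^j|\varphi'-\varphi''|\big).$$
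Level $j$ therefore has a $T^{-2}$-net, in this operator norm, with at most $CT^6e^{2j}$ points. Apply (b) at each net point with $t+3j$ in place of $t$. By (4), $24j\le W_{\theta'}/4+C$ on level $j$. So with probability at least $1-CT^6e^{-t}$, every net point satisfies
$$L_{\theta'}\ge\lambda W_{\theta'}/4-8t-C .$$

Let $\Gamma$ be the bound in (a). Outside a further probability $2e^{-t}$, we have $L_{\hat\theta}\le\Gamma$ and $\|\xi\|^2\le2m+3t$. Let $\theta'$ be a net point for $\hat\theta$. The functions $\log(1+a)$ and $\psi(a)$ are 1-Lipschitz, so $\lambda D$ and $\lambda W$ differ by at most $\lambda mT^{-2}\le1$ between $\theta'$ and $\hat\theta$. Moreover $Q_{\theta'}(Z)\le(1+T^{-2})Q_{\hat\theta}(Z)$ and $Q_{\hat\theta}(Z)\le\|\xi\|^2+\Gamma$. Thus $L_{\theta'}\le C\Gamma$, and (c) follows.

For (d), apply (F1) to the right side of $Q_{\theta_0}(\tilde y)\le\tilde M^\top(I+A_{\theta_0})^{-1}\tilde M$, using $\sum_j a_j/(1+a_j)\le D_{\theta_0}$. ∎

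**Lemma 2.** *Let $\theta$ have $\tau>0$.*

*(a) If $\theta'\preceq\theta$, then $\|\hat y_{\theta'}-\hat y_\theta\|_\theta^2\le Q_{\theta'}(Z)-Q_\theta(Z)$.*

*(b) If $y\in\mathcal F+\mathbb H_\varphi$, then $\|y-\hat y_\theta\|_\theta^2=\|\xi\|^2+|y|_\varphi^2/\tau^2-Q_\theta(Z)$.*

*(c) If $y$ is random as in A.2 and $\theta_0\preceq\theta$, then $\hat y_\theta(x)-y(x)$ is centered normal with variance at most $V_\theta$.*

*Proof.* For $w=Z$, the objective in (3) equals $Q_\theta(Z)+\|g-\hat y_\theta\|_\theta^2$. Taking $g=y$ gives (b). Taking $g=\hat y_{\theta'}$ gives (a), because a larger kernel has a smaller RKHS norm.

For (c), let $g_x$ represent evaluation at $x$ in the inner product of $\|\cdot\|_\theta$. Then $\|g_x\|_\theta^2\le V_\theta$, and the normal equations give $\hat y_\theta(x)=Z^\top\tilde g_x$. The functional $g\mapsto g(x)-\tilde g^\top\tilde g_x$ vanishes on $\mathcal F$ and has norm at most $|g_x|_\varphi/\tau^2$ on $\mathbb H_\varphi$. Applied to $y$, it therefore has variance at most $|g_x|_\varphi^2/\tau^2$. The noise adds variance $\|\tilde g_x\|^2$. ∎

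**Lemma 3.** *Let $\mathcal V_1,\mathcal V_2,\dots$ be finite-dimensional spaces with $\|g\|_\infty^2\le C\Omega_j\|g\|_2^2$ on $\mathcal V_j$, where $\Omega_j\ge j$. Almost surely,*
$$\|\tilde g\|^2=(1+o(1))\,T\int_{\mathcal X}g^2f/\sigma^2,$$
*uniformly over $g\in\mathcal V_j$ and all $j$ with $\Omega_j\le m/(\log m)^4$.*

*Proof.* Suppose an orthonormal system in $L_2(\mathbb P_X)$ has sum of squares at most $K$ everywhere. By the matrix Chernoff bound (Tropp 2012, Cohen et al. 2013), its empirical Gram matrix differs from $I$ by more than $\eta\in(0,1)$ with probability at most $2Ke^{-c\eta^2m/K}$. Apply this to $\{g/\sigma:g\in\mathcal V_j\}$, with $K=C\Omega_j$ and $\eta=1/\log m$. The total failure probability is at most $Cm^2e^{-c(\log m)^2}$, which is summable in $m$. ∎

Except in the proof of Theorem 3, we now fix a covariate sequence for which Lemma 3 holds for all designs and for the spaces used below.

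### B.2 The Squared Exponential Kernel

Let $\Pi_l$ be the polynomials of total degree at most $l$, and let $d_l=\binom{l+d}{d}$ be its dimension. Let $P_l$ be the orthogonal projection of $\mathbb R^m$ onto $\{\tilde p:p\in\Pi_l\}$. Put
$$K_l(x)=\sup_{p\in\Pi_l}p(x)^2/\|\tilde p\|^2 .$$
Call $l\ge1$ *admissible* if $l^{2d}\le m/(\log m)^4$.

**Lemma 4.** *For admissible $l$, $\|K_l\|_\infty\le Cl^{2d}/T$. For a vertex $v$, let $b(v)=2^d\sigma^2(v)/\{(2d)!f(v)\}$. As $l\to\infty$ through admissible values,*
$$K_l(v)\sim b(v)\,l^{2d}/T,\qquad\|K_l\|_\infty\sim\max_vb(v)\,l^{2d}/T .$$

*Proof.* Define $K_l^\circ$ in the same way as $K_l$, with $\int p^2$ in the denominator. Then $K_l^\circ(x)=\sum_{|\beta|\le l}\prod_j\pi_{\beta_j}(x_j)^2$, where $\pi_r$ is the orthonormal Legendre polynomial of degree $r$ on $[0,1]$. We have $\pi_r^2\le2r+1$, with equality at the endpoints. So $K_l^\circ$ is largest at the vertices, where it equals
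$$\sum_{|\beta|\le l}\prod_j(2\beta_j+1)\sim2^dl^{2d}/(2d)! .$$
On compact subsets of $(0,1)$ the $\pi_r$ are bounded uniformly in $r$ (Szegő 1975, Theorem 7.3.3). Hence $K_l^\circ=O(l^{2d-1})$ outside any fixed neighborhood of the vertices.

Let $\omega=f/\sigma^2$, and define $K_l^\omega$ with $\int p^2\omega$ in the denominator. Lemma 3 applies with $\Omega_l=l^{2d}$ and gives $K_l=(1+o(1))K_l^\omega/T$. This proves the first claim.

Now fix $\varepsilon\in(0,1)$, and put $j=\lfloor\varepsilon l/2\rfloor$ and $\chi(x')=(1-\|x'-x\|^2/d)^j$. By uniform continuity of $\omega$, for large $l$ we have $\chi(x')^2\{\omega(x')/\omega(x)\}^{\pm1}\le1+\varepsilon$ for all $x,x'$. Multiplying the extremal polynomials by $\chi$ gives
$$(1+\varepsilon)^{-1}K^\circ_{l-2j}(x)\le\omega(x)K_l^\omega(x)\le(1+\varepsilon)K^\circ_{l+2j}(x).$$
Letting $\varepsilon\to0$ proves the other claims. ∎

Define the *effective degree* $N(\theta)\ge1$ by $N^N=1+\tau^2T$.

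**Lemma 5.** *Uniformly in $\varphi$ and $l\ge1$:*

*(a) each $g\in\mathbb H_\varphi$ has a $p\in\Pi_l$ with $\|g-p\|_\infty^2\le C^ll^{-l}\|g\|_{\mathbb H_\varphi}^2$;*

*(b) each $p\in\Pi_l$ satisfies $\|pe^{-\varphi\|x\|^2}\|_{\mathbb H_\varphi}^2\le C^ll^l\|p\|_2^2$;*

*(c) if $N=N(\theta)$ is admissible, then $D_\theta$ and $W_\theta$ both equal $N^{d+1}\log N/(d+1)!+O(N^{d+1})$.*

*Moreover, (4) holds.*

*Proof.* The spectral measure is $N(0,2\varphi I)$. By Cauchy–Schwarz, the $j$th derivative of $g$ along a vector $x$ has square at most $(2\varphi\|x\|^2)^j(2j-1)!!\,\|g\|_{\mathbb H_\varphi}^2$. The Taylor polynomial of degree $l$ at the origin thus has squared error at most $(4\varphi d)^{l+1}\|g\|^2_{\mathbb H_\varphi}/(l+1)!$. This gives (a).

For (b), write $\Psi_\varphi(x,x')=\sum_\beta e_\beta(x)e_\beta(x')$ with
$$e_\beta(x)=\big\{(2\varphi)^{|\beta|}/\beta!\big\}^{1/2}x^\beta e^{-\varphi\|x\|^2}.\tag{5}$$
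If $p=\sum p_\beta x^\beta$, the squared norm in (b) is at most $\sum p_\beta^2\,\beta!/(2\varphi)^{|\beta|}$. Here $\beta!\le l^l$. Also $\sum p_\beta^2\le C^l\|p\|_2^2$, because the coefficients of $\pi_r$ have absolute sum at most $8^r\sqrt{2r+1}$.

The nonzero eigenvalues of $A_\theta$ are those of the quadratic form $g\mapsto\tau^2\|\tilde g\|^2$ on $\mathbb H_\varphi$. The min–max principle, (a), (b) and Lemma 3 give
$$a_1\le C\tau^2T,\qquad a_{d_l+1}\le\tau^2T\,C^ll^{-l},\qquad a_{d_l}\ge\tau^2T\,C^{-l}l^{-l},$$
where only the last bound requires $l$ to be admissible. Taking a fixed $l$ with $d_l\ge q+100$ proves (4).

For (c), we may assume $N\ge2$. Consider the indices $d_{l-1}<j\le d_l$. The quantity $\log(1+a_j)$ equals $(N-l)\log N+O(N)$ if $l\le N$. It is $O(N)$ if $N<l\le C'N$, and $O(2^{-l})$ if $l>C'N$, for a large constant $C'$. The number of these indices is $l^{d-1}/(d-1)!+O(l^{d-2})$. Summing over $l$ gives the formula for $D_\theta$. Passing to $W_\theta$ loses at most $\min(1,a_j)$ per term and $O(N\log N)$ from the first $q$ terms, which is $O(N^{d+1})$ in total. ∎

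Introduce the scales
$$N_T=(T/\log T)^{1/(3d+1)},\qquad E_T=N_T^{d+1}\log T=T/N_T^{2d},$$
and write $z(\theta)=N(\theta)/N_T$ and $\hat z=z(\hat\theta)$. Since $T\le m^{3/2}$, all degrees of order $N_T$ are admissible. By Lemmas 4 and 5, uniformly for bounded $z(\theta)$ and $z$,
$$D_\theta,\ W_\theta=\{\alpha z(\theta)^{d+1}+o(1)\}E_T,\qquad\|K_{\lceil zN_T\rceil}\|_\infty\le\{bz^{2d}+o(1)\}/E_T.\tag{6}$$

The next lemma shows that SK keeps the degrees below $N(\theta)$ and discards those above it.

**Lemma 6.** *Fix $\varepsilon\in(0,1)$, and let $N\ge N_T^{1/2}$.*

*(a) If $N(\theta)\ge N$, $l\le(1-\varepsilon)N$, $p\in\Pi_l$ and $\|p\|_\infty\le T$, then $Q_\theta(\tilde p)\le T^{-6}$.*

*(b) If $N(\theta)\le N$ and $l\ge(1+\varepsilon)N$, then the minimizer in (3) is within $T^{-4}\|w\|$ of $\Pi_l$ in supremum norm. Moreover,*
$$\|(I-P_l)S_\theta\|\le T^{-3},\qquad Q_\theta(w)\ge\|(I-P_l)w\|^2-2T^{-3}\|w\|^2 .$$

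*Proof.* (a) Let $j=\lfloor\varepsilon N/4\rfloor$ and
$$g=p\,e^{-\varphi\|x\|^2}\sum_{r\le j}(\varphi\|x\|^2)^r/r! .$$
Then $\|g-p\|_\infty\le T(\varphi d)^{j+1}/(j+1)!$. The polynomial factor of $g$ has degree at most $(1-\varepsilon/2)N$, so Lemma 5(b) gives $|g|_\varphi^2/\tau^2\le T^3C^NN^{-\varepsilon N/2}$. Both bounds are smaller than any power of $1/T$. Insert $g$ in (3).

(b) The minimizer has $|g|_\varphi\le\tau\|w\|$, and $\tau^2\le N^N$. Apply Lemma 5(a) with degree $\lceil(1+\varepsilon)N\rceil$, noting that $\mathcal F\subset\Pi_l$. The squared distance from $g$ to $\Pi_l$ is at most $C^NN^{-\varepsilon N}\|w\|^2$. This gives the first two claims. The last follows from $\|S_\theta-P_lS_\theta P_l\|\le2T^{-3}$ and $S_\theta\preceq I$. ∎

Call $y$ *regular* if it is within $T^{-4}$, in supremum norm, of a polynomial that is bounded by $T$ and has degree at most $\lceil(\log T)^2\rceil$.

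A surface drawn as in A.2 is regular with probability at least $1-Ce^{-T}$. To see this, use (5) to write $M=\tau\sum\zeta_\beta e_\beta$ with i.i.d. standard normal $\zeta_\beta$. Outside probability $Ce^{-T}$, every $|\zeta_\beta|\le2\sqrt{T+|\beta|}$. Then $M$ is entire and is bounded by $C\sqrt T$ on the complex polydisc of radius 2. Its Taylor coefficients are therefore at most $C\sqrt T\,2^{-|\beta|}$, which gives regularity.

For regular $y$, Lemma 6(a) implies
$$Q_\theta(\tilde y)^{1/2}\le2T^{-3}\quad\text{whenever }N(\theta)\ge N_T^{1/2}.\tag{7}$$

Define $z_*$ and $\varrho$ by
$$\alpha b\,z_*^{3d+1}=\delta^2,\qquad 2\varrho=\alpha z_*^{d+1}=\delta^2/(bz_*^{2d}).$$
Theorem 1 asserts that $-\log\mathrm{IPFS}\sim\varrho E_T$.

Let $\theta_1$ have $N(\theta_1)=N_T^{1/2}$, so that $D_{\theta_1}=o(E_T)$. For regular $y$, apply Lemma 1(c) with $\theta_1$ and $t=6\varrho E_T$. It gives $W_{\hat\theta}\le CE_T$ outside probability $CT^6e^{-t}$. Since $W_\theta$ increases with $\tau^2$, (6) then bounds $\hat z$. Hence there is a constant $\bar z\ge2z_*+1$ for which the event
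$$\mathcal G=\{y\text{ is regular},\ \|\xi\|^2\le5T,\ \hat z\le\bar z\}$$
satisfies
$$\mathbb P(\mathcal G^c)\le e^{-5\varrho E_T}.\tag{8}$$
We use one $\bar z$ for all designs. Put $\bar l=\lceil2\bar zN_T\rceil$ and $P=P_{\bar l}$. The rank of $P$ is $d_{\bar l}=o(E_T)$.

On $\mathcal G$ we have $\|Z\|^2\le CT^3$. Fix $\varepsilon\in(0,1)$, and let $\hat l=\lceil(\hat z+\varepsilon)N_T\rceil\le\bar l$. Lemma 6(b), with $N=(\hat z+\varepsilon/2)N_T$ and with $\varepsilon/(4\bar z)$ in place of $\varepsilon$, shows that on $\mathcal G$,
$$L_{\hat\theta}\ge D_{\hat\theta}-\|P_{\hat l}\,\xi\|^2-C,\qquad\inf_{p\in\Pi_{\hat l}}\|\hat y-y-p\|_\infty\le T^{-2}.\tag{9}$$

**Lemma 7.** *Let $r=\|P\xi\|^2/E_T$ and $F(r)=\{b\,r\,(r/\alpha)^{2d/(d+1)}\}^{1/2}$. On $\mathcal G$, uniformly for bounded $r$,*
$$\|\hat y-y\|_\infty\le F(r)+o(1).$$

*Proof.* By (7), $Q_{\theta_1}(Z)\le\|\xi\|^2+o(1)$. Hence $L_{\hat\theta}\le L_{\theta_1}\le o(E_T)$. With (6) and (9), this gives
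$$\alpha\hat z^{d+1}\le r+o(1).\tag{10}$$
Let $S=S_{\hat\theta}$ and $e=SZ-\tilde y$. By (6) and the second part of (9),
$$\|\hat y-y\|_\infty\le\{b(\hat z+\varepsilon)^{2d}+o(1)\}^{1/2}\,\|e\|/\sqrt{E_T}+o(1).$$

Suppose first that $N(\hat\theta)\ge N_T^{1/2}$. Since $e=S\xi-(I-S)\tilde y$, Lemma 6(b) and (7) give $\|e\|\le\|P\xi\|+o(1)$. The squared error is then at most $b(\hat z+\varepsilon)^{2d}r+o(1)$.

Otherwise $\hat z=o(1)$. We have $\|\xi-e\|^2\le Q_{\hat\theta}(Z)\le\|\xi\|^2+o(E_T)$, and $\|(I-P)e\|\le CT^{-3/2}$ by (9). So $\|e\|^2\le2\|P\xi\|\|e\|+o(E_T)$, and the squared error is at most $4b\varepsilon^{2d}r+o(1)$.

Use (10) and let $\varepsilon\to0$. ∎

**Proof of Theorem 1.**

*Upper bound on IPFS.* We have $F(2\varrho)=\delta$. Also $F(r)$ is proportional to $r^{(3d+1)/(2d+2)}$, and this power is at least one, so $F(r)+F(r')\le F(r+r')$.

A false selection at any covariate requires the absolute errors of two designs to sum to at least $\delta$. Fix $\eta\in(0,\varrho)$, and let $r_i$ be the value of $r$ for design $i$. By Lemma 7, no false selection occurs if $\mathcal G$ holds for every design and $\sum_ir_i\le2(\varrho-\eta)$. The variable $E_T\sum_ir_i$ is chi-square with $o(E_T)$ degrees of freedom. By (F1) and (8),
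$$\mathrm{IPFS}\le\exp\{-(\varrho-\eta+o(1))E_T\}.$$

*Lower bound on IPFS.* Relabel the designs so that the maximum defining $b$ is attained by design 1 at a vertex $v$. Fix $\delta'\in(\delta,2\delta)$ and put $\mu=(\delta'/\delta)^2\in(1,4)$. Steps 1–3 concern design 1.

*Step 1: the spike.* Let $l=\lceil z_*N_T\rceil$, and let $u\in\Pi_l$ minimize $\|\tilde u\|$ subject to $u(v)=\delta'$. Then $u$ is $\delta'/K_l(v)$ times the reproducing kernel of $\Pi_l$ at $v$. For $j\le l$ it follows that $P_j\tilde u=\tilde u_j$, where $u_j\in\Pi_j$ and $\|\tilde u_j\|^2=\delta'^2K_j(v)/K_l(v)^2$. By Lemma 4, uniformly in $z\ge0$,
$$\|P_{\lceil zN_T\rceil}\tilde u\|^2=\{2\varrho\mu\min(1,z/z_*)^{2d}+o(1)\}E_T.\tag{11}$$
By (6), $\|u\|_\infty$ and all $\|u_j\|_\infty$ are bounded.

Let $\mathcal A=\{\|P\xi-\tilde u\|^2\le2d_{\bar l}\}$. By (F2) and Markov's inequality,
$$\mathbb P(\mathcal A)\ge\tfrac12e^{-\|\tilde u\|^2/2}=\exp\{-(\varrho\mu+o(1))E_T\}.$$

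*Step 2: the likelihood chooses the degree of the spike.* Work on $\mathcal A\cap\mathcal G$. Take $\theta$ with $z(\theta)=z_*+\varepsilon$. By Lemma 6(a) and (7), $Q_\theta(\tilde y+\tilde u)^{1/2}\le3T^{-3}$. Therefore
$$Q_\theta(Z)\le\|\xi-\tilde u\|^2+o(1)=\|\xi\|^2-\{2\varrho\mu+o(1)\}E_T .$$
As $\varepsilon$ is arbitrary, $L_{\hat\theta}\le2\varrho\{1-\mu+o(1)\}E_T$.

In the other direction, put $s=\hat z/z_*$. By (6), (9) and (11),
$$L_{\hat\theta}\ge2\varrho\{s^{d+1}-\mu\min(1,s)^{2d}-o(1)\}E_T .$$
For $s<1$ we have $s^{d+1}-\mu s^{2d}\ge(1-\mu)s^{2d}>1-\mu$. For $s>1$ we have $s^{d+1}-\mu>1-\mu$. The continuous function of $s$ in the braces thus attains its minimum $1-\mu$ only at $s=1$. Hence $\hat z=z_*+o(1)$.

*Step 3: the predictor reproduces the spike.* With $S=S_{\hat\theta}$,
$$SZ-\tilde y-\tilde u=S(\xi-\tilde u)-(I-S)\tilde y-(I-S)\tilde u .$$
The first term has norm at most $\|P\xi-\tilde u\|+o(1)=o(\sqrt{E_T})$, by Lemma 6(b). The second has norm $o(1)$, by (7).

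For the third term, take $j=\lceil(z_*-\varepsilon)N_T\rceil$ with $\varepsilon<z_*$. Its norm is at most $Q_{\hat\theta}(\tilde u_j)^{1/2}+\|\tilde u-\tilde u_j\|$. By Lemma 6(a) and (11), this is at most $\{C\sqrt\varepsilon+o(1)\}\sqrt{E_T}$.

Hence $\|SZ-\tilde y-\tilde u\|=o(\sqrt{E_T})$. The function $\hat y-y-u$ is within $T^{-2}$ of $\Pi_{\bar l}$, so (6) gives $\|\hat y-y-u\|_\infty=o(1)$.

Let $\Delta$ be the subcube of side $1/T$ at $v$. Markov's inequality for polynomials bounds the partial derivatives of $u$ by $2l^2\|u\|_\infty=o(T)$. Thus $\hat y_1=y_1+\delta'+o(1)$ on $\Delta$.

*Step 4: false selection.* The event $\mathcal A'=\{\|P\xi\|^2\le2d_{\bar l}\}$ for design 2 has probability at least $1/2$. On this event and the event $\mathcal G$ of design 2, Lemma 7 gives $\|\hat y_2-y_2\|_\infty=o(1)$. By (F2) and (F3), the event
$$\mathcal B=\{\delta<y_i-y_1<(\delta+\delta')/2\text{ on }\mathcal X\text{ for all }i\ge2\}$$
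has a positive probability that does not depend on $m$.

The events $\mathcal A$, $\mathcal A'$ and $\mathcal B$ are independent. If they all occur and $\mathcal G$ holds for designs 1 and 2, then $\hat y_1>\hat y_2$ on $\Delta$. Design 1 is then not selected there, and every other choice is false. By (8) and $\mu<4$,
$$\mathrm{IPFS}\ge cT^{-d}\big\{\tfrac12\mathbb P(\mathcal A)\mathbb P(\mathcal B)-2e^{-5\varrho E_T}\big\}\ge\exp\{-(\varrho\mu+o(1))E_T\}.$$
Letting $\eta\downarrow0$ and $\delta'\downarrow\delta$ completes the proof. ∎

### B.3 The Matérn Kernel

Partition $\mathcal X$ into $J^d$ congruent cubes $\Delta$. Let $\mathcal V_J$ be the piecewise polynomials on this partition, of a fixed degree that exceeds $\nu+d/2$ and the degrees in $\mathcal F$. Lemma 3 applies to these spaces with $\Omega_J=J^d$.

Let $g_J$ be the Lebesgue $L_2$ projection of $g\in\mathbb H$ onto $\mathcal V_J$. On the unit cube, the distance from $g$ to the polynomials in the Sobolev norm is bounded by a constant times its Sobolev seminorm. This is the Bramble–Hilbert lemma; see Dupont and Scott (1980) for fractional orders. Sobolev embedding, scaling and summation of the squared seminorms over the cubes give
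$$\sum_\Delta\ \sup_\Delta|g-g_J|^2\le CJ^{-2\nu}|g|_{\varphi_+}^2.\tag{12}$$

Fix a smooth function with values in $[0,1]$ that is supported inside the unit cube and equals one on $[1/3,2/3]^d$. Let $u_\Delta$ be its rescaled copy in $\Delta$. Then
$$\Big\|\sum_\Delta c_\Delta u_\Delta\Big\|_{\mathbb H}^2\le CJ^{2\nu}\sum_\Delta c_\Delta^2.\tag{13}$$
Indeed, the supports are disjoint, so the squared Sobolev norm of any integer order $j$ is at most $CJ^{2j-d}\sum c_\Delta^2$. Hölder's inequality for the Fourier transform interpolates between these orders.

Put $s_J=J^{2\nu+d}/T$ and $\vartheta_J=(s_J,\varphi_+)$.

**Lemma 8.** *(a) For arbitrary covariate points and every $\theta$, $D_\theta\le C(\tau^2T)^{d/(2\nu+d)}$. In particular $D_{\vartheta_J}\le CJ^d$.*

*Under A.1, (4) holds, and the following statements hold whenever $(3J)^d\le m/(\log m)^4$.*

*(b) If $W_\theta<c(J^d-q)$, then $\theta\preceq\vartheta_J$.*

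*(c) For $g\in\mathbb H$, $\|g\|_2^2\le C\|g\|_{\vartheta_J}^2/T$. Moreover $V_{\vartheta_J}\le CJ^d/T$.*

*Proof.* (a) Let $(e_r)$ be an orthonormal basis of $\mathbb H_\varphi$, so that $A_\theta=\tau^2\sum_r\tilde e_r\tilde e_r^\top$. By (12), the linear functional $g\mapsto(g-g_J)(x)$ has squared norm at most $CJ^{-2\nu}$. That is, $\sum_r(e_r-(e_r)_J)(x)^2\le CJ^{-2\nu}$ for every $x$.

Taking the trace of $A_\theta$ on the orthogonal complement of $\{\tilde g:g\in\mathcal V_J\}$ gives
$$\sum_{j>\dim\mathcal V_J}a_j\le C\tau^2TJ^{-2\nu}.$$
Also $\dim\mathcal V_J\le CJ^d$ and $\operatorname{tr}A_\theta\le C\tau^2T$. Hence $a_j\le C\tau^2Tj^{-1-2\nu/d}$ for all $j$. Summing $\log(1+a_j)$ proves (a).

(b) Let $g=\sum c_\Delta u_\Delta$. Lemma 3, applied to the indicators in $\mathcal V_{3J}$, gives $\|\tilde g\|^2\ge cTJ^{-d}\sum c_\Delta^2$. By (13) and the min–max principle, $a_{J^d}(\theta)\ge c\tau^2/s_J$. A fixed $J$ with $J^d\ge q+100$ gives (4). If $\theta\not\preceq\vartheta_J$, then $C_*\tau^2>s_J$ by (F3). So $a_{J^d}\ge c$, and $W_\theta\ge c(J^d-q)$.

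(c) Put $e=g-g_J$. By Lemma 3, each cube contains at most $CmJ^{-d}$ covariate points. So (12) gives
$$\|\tilde e\|^2+T\|e\|_2^2+TJ^{-d}\|e\|_\infty^2\le C|g|_{\varphi_+}^2/s_J .$$
By Lemma 3 again, $TJ^{-d}\|g_J\|_\infty^2\le CT\|g_J\|_2^2\le C(\|\tilde g\|^2+\|\tilde e\|^2)$. Combining the two bounds proves (c). ∎

**Proof of Theorem 3.** Let $J=\lfloor(c_1\delta\sqrt{T/\lambda})^{1/d}\rfloor$ for a small constant $c_1$, and note that $J\to\infty$. Some cube $\Delta$ contains at most $mJ^{-d}$ covariate points. Put $u=u_\Delta$, so that $\|\tilde u\|^2\le CTJ^{-d}$. Let $\Delta'$ be the middle subcube, on which $u=1$. It has $\mathbb P_X(\Delta')\ge cJ^{-d}$.

Consider the fixed surfaces $y_1'=5\delta u$ and $y_2'\equiv2\delta$. By (13), both have squared $\mathbb H$-norm at most $B=C\delta^2J^{2\nu}$. For small $c_1$ and large $m$ we have $1\le B\le T^{\nu/d}$. The error bound in (2) is then
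$$C\Lambda\,\delta^2J^{-d}\big(\delta^{-1}J^d\sqrt{\lambda/T}\big)^{\frac{2\nu+d}{\nu+d}}\le C\Lambda\,c_1^{\frac{2\nu+d}{\nu+d}}\,\delta^2J^{-d}.$$
Choose $c_1$ so that this is at most $\delta^2\mathbb P_X(\Delta')/4$.

Let $\mathcal E$ be the event that $\|\hat y_i-y_i'\|_2^2\le\delta^2\mathbb P_X(\Delta')/4$ for $i=1,2$. Under the surfaces $y'$ it has probability at least $1/4$. On $\mathcal E$, Chebyshev's inequality gives $\hat y_1\ge4\delta>3\delta\ge\hat y_2$ on at least half of the $\mathbb P_X$-mass of $\Delta'$. Design 1 is not selected there.

Now let the surfaces be random as in A.2. Put $G_1=y_1$, and $G_i=y_i-2\delta$ for $i\ge2$. If every $\|G_i\|_\infty\le\delta/2$, then any selection other than design 1 is false. Given the surfaces, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\mathbb P_y(\mathcal E)\ge\mathbb P_{y'}(\mathcal E)^2\exp\Big\{-\sum_{i\le2}\|\tilde y_i-\tilde y_i'\|^2\Big\}\ge\frac1{16}\exp\Big\{-50\delta^2\|\tilde u\|^2-2\sum_{i\le k}\|\tilde G_i\|^2\Big\}.$$

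Each $G_i$ is $M_i$ shifted by a fixed polynomial, which lies in its RKHS. Let $A$ be the covariance matrix of $\tilde M_i$. Tilting the law of $M_i$ by $e^{-2\|\tilde M_i\|^2}$ gives a centered Gaussian process with a smaller covariance, and the normalizing constant is $\det(I+4A)^{-1/2}\ge\det(I+A)^{-2}$. By (F2) and Lemma 8(a),
$$\mathbb E\Big[e^{-2\|\tilde G_i\|^2}\,\mathbf 1\{\|G_i\|_\infty\le\delta/2\}\Big]\ge c(\delta)\exp\{-CT^{d/(2\nu+d)}\},$$
where $c(\delta)>0$ does not depend on $m$. By independence of the designs,
$$\mathrm{IPFS}\ge c(\delta)\,J^{-d}\exp\big\{-C\delta^2TJ^{-d}-CT^{d/(2\nu+d)}\big\}.$$
Finally, $\delta^2TJ^{-d}\le C\delta\sqrt{\lambda T}$, and $T^{d/(2\nu+d)}=o(\sqrt T)$ because $\nu>d/2$. ∎

**Proof of Theorems 4 and 2.** Every $J$ used below satisfies $T^c\le J^d\le C\sqrt T\le Cm^{3/4}$, so Lemma 8 applies. If $\hat\theta\preceq\vartheta_J$, then Lemma 2(a) and the minimality of $\hat\theta$ give
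$$\|\hat y-\hat y_{\vartheta_J}\|_{\vartheta_J}^2\le Q_{\hat\theta}(Z)-Q_{\vartheta_J}(Z)\le\lambda D_{\vartheta_J}\le C\lambda J^d.\tag{14}$$

*Part (i).* Let $J=\lceil(BT/\lambda)^{1/(2\nu+2d)}\rceil$ and $t=\lambda J^d$. By (3), $Q_{\vartheta_J}(\tilde y)\le B/s_J\le t$. Lemma 1(c) gives $W_{\hat\theta}\le CJ^d$ with probability $1-o(1)$, uniformly in $B$ and $y$. By Lemma 8(b), we then have $\hat\theta\preceq\vartheta_{J'}$, where $J'$ is a fixed multiple of $J$.

Next apply Lemma 2(b), and Lemma 1(b) with weight one. With probability $1-o(1)$,
$$\|y-\hat y_{\vartheta_{J'}}\|_{\vartheta_{J'}}^2\le B/s_{J'}+D_{\vartheta_{J'}}+8t+2q\le Ct .$$
With (14) and Lemma 8(c), this gives $\|\hat y-y\|_2^2\le C\lambda J^d/T$, which is (2).

*Part (ii).* The upper bound on $-\log\mathrm{IPFS}$ follows from (i) and Theorem 3.

For the lower bound, let $J=\lfloor(c_1\delta\sqrt{T/\lambda})^{1/d}\rfloor$ and $t=c_2\lambda J^d$. The condition on $\gamma$ gives $J^d/T^{d/(2\nu+d)}\to\infty$. Hence $D_{\theta_0}=o(J^d)$, $s_J\to\infty$ and $\theta_0\preceq\vartheta_J$.

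By Lemma 1(c) and (d), $W_{\hat\theta}\le(Cc_2+o(1))J^d$ outside probability $CT^6e^{-t}$. For small $c_2$, Lemma 8(b) then gives $\hat\theta\preceq\vartheta_J$. By (14) and Lemma 8(c), for small $c_1$,
$$\|\hat y-\hat y_{\vartheta_J}\|_\infty^2\le C\lambda J^{2d}/T\le\delta^2/16 .$$
A false selection at $x$ requires $|\hat y_i(x)-y_i(x)|\ge\delta/2$ for some $i$. Lemmas 2(c) and 8(c) now give
$$\mathrm{IPFS}\le k\big\{CT^6e^{-c_2\lambda J^d}+2e^{-c\delta^2T/J^d}\big\}\le e^{-c\delta\sqrt{\lambda T}} .$$
This proves Theorem 4, and the case $\lambda=1$ is Theorem 2. ∎

### B.4 The Benchmark

**Proof of Proposition 1.** For the known kernel, take $\tau_+=\max_i\tau_i$. Let $\theta=(C_*\tau_+^2,\varphi_+)$ and $\lambda=1$.

We first check that $V_\theta\le CR_T$ and $R_TD_\theta\to0$. In the Matérn case this is Lemma 8 with $J=\lceil(C_*\tau_+^2T)^{1/(2\nu+d)}\rceil$. In the squared exponential case, let $l=\lceil\log T\rceil$. By Lemma 5(a), any $g$ with $\|g\|_\theta\le1$ is within $1/T$ of $\Pi_l$. Lemma 4 then bounds $V_\theta$, and Lemma 5(c) bounds $D_\theta$ by a power of $\log T$.

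Let $\theta'$ be the parameter that the predictor uses. In both settings of the proposition, $\theta'\preceq\theta$ and $L_{\theta'}\le L_{\theta_0}$. By Lemma 2(a) and Lemma 1(a), (b) and (d), outside probability $4e^{-t}$,
$$\|\hat y_{\theta'}-\hat y_\theta\|_\theta^2\le L_{\theta_0}-L_\theta+D_\theta\le C(D_\theta+t).$$
Taking $t=c\delta^2/R_T$ with $c$ small gives $\|\hat y_{\theta'}-\hat y_\theta\|_\infty\le\delta/4$. Lemma 2(c) then yields $\mathrm{IPFS}\le6k\,e^{-c\delta^2/R_T}$. ∎
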